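# A short proof of consistency for bottom-up high-dimensional change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that BUHDA, the bottom-up procedure of Maeng, Wang and Fryzlewicz (2026), consistently estimates the number and locations of changes in a high-dimensional mean. The procedure deletes candidate change-points one at a time, and one deterministic lemma bounds how far a deletion can move the candidate nearest to a true change. No wavelet expansion or risk bound is needed. The argument also lifts the restriction on the number $N$ of changes and saves a factor $N$ in both the signal condition and the rate. As in the original proofs, post-processing continues until no insignificant candidate remains. We show that the theorem is false if post-processing instead stops as soon as the lowest-ranked candidate is significant.

## 1 Introduction

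When many series are recorded together, an abrupt change may affect a few of them or nearly all. Bottom-up methods look for such changes by starting from single observations and merging neighboring segments that appear alike. This paper concerns the proof that such a method finds the right number of changes in the right places.

We observe

$$X_t=f_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n, \tag{1}$$

where the $\varepsilon_t$ are independent $N(0,I_p)$ vectors. The change-points $\eta_1<\dots<\eta_N$ are the times $t$ with $f_{t+1}\ne f_t$, and we put $\eta_0=0$ and $\eta_{N+1}=n$. Write

$$d_\ell=f_{\eta_\ell+1}-f_{\eta_\ell},\qquad \Delta_\ell=\|d_\ell\|_2^2,\qquad \delta_\ell=\eta_{\ell+1}-\eta_\ell,$$

and let $\mathcal S_\ell$ be the number of nonzero coordinates of $d_\ell$.

For $p=1$, Fryzlewicz (2018) proved consistency of a bottom-up method with two post-processing stages. Maeng, Wang and Fryzlewicz (2026), henceforth MWF, extend it to model (1) under the name BUHDA. Their main result, Theorem 3, gives consistency of the estimated number and locations. Both papers bound the $L_2$ risk of a fitted signal through an adaptive wavelet expansion and carry that bound through the first stage. They then convert risk into location error, as in Lin et al. (2016), and analyze the second stage separately. We know of no other proof for BUHDA. The later bottom-up method of Park et al. (2026) leaves statistical guarantees to future work.

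Our contributions are the following.

1. We prove Theorem 3 of MWF, in a stronger form, by tracking the distance from each true change-point to the nearest candidate. This distance starts at zero, and the same lemma controls it during thresholding and both post-processing stages. Theorems 1 and 2 of MWF are bypassed.
2. We show that the stopping rule assumed in the proofs of MWF cannot be replaced by the earlier stop that their description of the algorithm suggests. The same example shows that their intermediate risk bounds fail for sparse changes.

Several ingredients are borrowed. The union bound for the noise is standard. The use of logarithmic tree height and the count of two candidates per segment come from Fryzlewicz (2018). So does the observation that deleting the nearest candidate in the second stage leaves another nearby, which MWF reuse in case 2 of their proof. Segmentation by successive deletion appears in Chan and Chen (2017) and Shin et al. (2020). Cho and Kirch (2022) analyze a different pruning method by keeping a good candidate for every undetected change. What we add is a quantitative deletion lemma that holds in any norm and applies from the first deletion onwards.

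Section 2 recalls the procedure and Section 3 states the results. The proofs and an extension to other noise distributions are in the Appendix.

## 2 Methodology

### 2.1 Bottom-up tree construction

For integers $0\le u<v<w\le n$, the CUSUM vector of the *window* $(u,v,w)$ is

$$C^X_{u,v,w}=\sqrt{\frac{(v-u)(w-v)}{w-u}}\,\big(\bar X_{(u,v]}-\bar X_{(v,w]}\big),$$

where bars denote averages. Define $C^f$ and $C^\varepsilon$ in the same way. The window *covers* $t$ if $u<t<w$.

The thresholds are $\lambda_\infty=c_1\sqrt{\log n}$ and $\lambda_2=c_2\sqrt{p+\log n}$. We combine them in the norm

$$\|x\|=\max\{\|x\|_2/\lambda_2,\ \|x\|_\infty/\lambda_\infty\}.$$

A window is *significant* if $\|C^X_{u,v,w}\|>1$, that is, if either threshold is exceeded. Within a list of windows, the *combined rank* of a window is the larger of its ranks by increasing $\|C^X\|_2$ and by increasing $\|C^X\|_\infty$.

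BUHDA builds a binary tree of intervals from the leaves $(t-1,t]$. Its parameters $\rho\in(0,1)$ and $c_{\rm pm}>0$ are fixed. Three kinds of pass act on the current layer of $L$ nodes.

- A *pre-merge* pass merges consecutive nodes in pairs, leaving one end node alone if $L$ is odd.
- A *merge* pass takes the $\lceil\rho L\rceil\wedge(L-1)$ adjacent pairs of lowest combined rank. It merges them in turn, skipping any pair that overlaps one already merged.
- An *adjust* pass selects disjoint triples of consecutive nodes by a data-dependent rule. It splits each middle node into its two children and merges each child with the neighbor on its side.

The first $\lfloor\log_2(n)/c_{\rm pm}\rfloor$ rounds consist of a pre-merge pass and an adjust pass. Later rounds consist of a merge pass and an adjust pass, until one node remains. The selection rule of the adjust pass plays no role below. Nor does it matter whether an end node may be adjusted against its single neighbor.

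Each $v\in\{1,\dots,n-1\}$ separates the children of exactly one node $(u,w]$ of the final tree. We identify that node with the window $(u,v,w)$.

### 2.2 Thresholding and post-processing

Let $\{0,n\}\subseteq B\subseteq\{0,\dots,n\}$. The points of $B$ other than $0$ and $n$ are *candidates*. A candidate $v$ with neighbors $v^-<v<v^+$ in $B$ has

$$\text{full window }(v^-,v,v^+),\qquad\text{half window }\Big(\Big\lfloor\frac{v^-+v}2\Big\rfloor,\ v,\ \Big\lceil\frac{v+v^+}2\Big\rceil\Big).$$

A *full deletion* removes a candidate whose full window is insignificant. A *half deletion* removes one whose half window is insignificant. Starting from $B=\{0,\dots,n\}$, BUHDA takes three steps.

**Connected thresholding.** A split point is discarded if its node and all internal nodes below it are insignificant. Remove these points in any order that puts children before parents. When the node $(u,v,w)$ is reached, the other points between $u$ and $w$ have gone. The points $u$ and $w$ remain, since each is $0$, $n$ or the split point of an ancestor. Thresholding is therefore a sequence of full deletions.

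**Stage 1.** Make full deletions until none is possible. (MWF compute these CUSUMs from the fitted step function, which has the same averages as the data between candidates.)

**Stage 2.** Make half deletions until none is possible. The remaining candidates are the estimates $\hat\eta_1<\dots<\hat\eta_{\hat N}$.

MWF order the deletions in both stages by combined rank. Our proof allows any order.

### 2.3 The stopping rule

We have stated both stages in the form that the proofs of MWF use. They infer that a candidate is removed from the sole fact that its window is insignificant, both at the end of the proof of their Theorem 2 and in case 1 of the proof of their Theorem 3. They also describe Stage 2 as continuing until nothing more can be removed.

Their description of the algorithm, particularly of Stage 1, suggests another rule: examine only the candidate of lowest combined rank, and end the stage if it is significant. We call this *early stopping*. For $p=1$ it also runs until no deletion is possible. For $p>1$ it can leave insignificant candidates behind.

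## 3 Theoretical results

Throughout, $p\lesssim n^\alpha$ for a fixed $\alpha>0$. We fix $c_1\ge\sqrt{2(3+\alpha)}$ and $c_2>3$, which includes the constants used in the proofs of MWF. Put

$$\gamma_\ell=\log n\,\big\{\mathcal S_\ell\log n\wedge(p+\log n)\big\}.$$

**Theorem 1.** *Consider model (1) and the procedure of Sections 2.1 and 2.2. There is a constant $C_0$, depending only on $c_1$, $c_2$ and $\rho$, such that if*

$$\Delta_\ell\min(\delta_{\ell-1},\delta_\ell)\ge 9C_0\gamma_\ell\qquad(1\le\ell\le N), \tag{2}$$

*then, as $n\to\infty$,*

$$\mathbb P\Big(\hat N=N\ \text{ and }\ \Delta_\ell\,|\hat\eta_\ell-\eta_\ell|\le C_0\gamma_\ell\ \text{ for all }1\le\ell\le N\Big)\to1. \tag{3}$$

In the notation of MWF, $pnR_{p,n}=N\max_\ell\gamma_\ell$. Their Theorem 3 assumes $N=O(\log n)$ and (2) with right-hand side $C'pnR_{p,n}$, for large $C'$. It concludes (3) with the bound $CpnR_{p,n}$. It thus follows from Theorem 1 for every $C'\ge9C_0$, with $C=C'$. Theorem 1 places no restriction on $N$, and each change-point enters through its own sparsity.

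The next result explains the choice of stopping rule and why we avoid the risk bounds. It is not used in proving Theorem 1.

**Proposition 2.** *Let $p=n$, with $n\to\infty$ through even values. There are signals with $N\asymp\log n$ and all $\mathcal S_\ell=1$ that eventually satisfy the assumptions of Theorem 3 of MWF for every $C'$, and for which the following hold.*

*(i) With early stopping in both stages, $\liminf\mathbb P(\hat N>N)\ge1/4$.*

*(ii) Under either rule, let $g$ be the fit by segment averages after thresholding or after Stage 1. With probability tending to one,*

$$\frac1{pn}\sum_{t=1}^n\|g_t-f_t\|_2^2\ge\frac{N}{2n}.$$

For these signals, Theorems 1 and 2 of MWF assert risks of $O(1/n)$ and $O(n^{-2}\log^3n)$ respectively. Part (ii) contradicts both bounds.

## Appendix A Proofs

### A.1 Preparatory lemmas

**Lemma 1.** *The event $E$ that $\|C^\varepsilon_{u,v,w}\|\le1$ for all windows has probability tending to one.*

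**Proof.** There are at most $n^3$ windows, and each $C^\varepsilon_{u,v,w}$ is $N(0,I_p)$. The Gaussian tail bound and Markov's inequality with $\mathbb E e^{\chi^2_p/3}=3^{p/2}$ give

$$\mathbb P(E^c)\le n^3\big(p\lambda_\infty^{-1}e^{-\lambda_\infty^2/2}+3^{p/2}e^{-\lambda_2^2/3}\big)\to0.\qquad\square$$

Since $C^X=C^f+C^\varepsilon$, two facts hold on $E$:

- **(a)** Every significant window covers a change-point.
- **(b)** Every insignificant window has $\|C^f\|\le2$.

**Lemma 2.** *The tree has height at most $D=\lfloor12\rho^{-1}\log n\rfloor$. In particular, each change-point is covered by at most $D$ nodes.*

**Proof.** On $L\ge2$ nodes, a merge pass selects at least $\rho L/2$ pairs. Each merge blocks at most two others, so at least $\rho L/6$ are carried out. A pre-merge pass makes $\lfloor L/2\rfloor\ge\rho L/6$ merges, and an adjust pass never increases $L$. One node therefore remains after at most $6\rho^{-1}\log n$ rounds. Each of the two passes in a round raises the greatest height by at most one. Finally, the nodes covering a given point are internal nodes on one path from the root. $\square$

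Now put

$$h_\ell=\|d_\ell\|^{-2},\qquad K=2^{15}D,\qquad C_0=12\cdot2^{15}\rho^{-1}\max(c_1^2,c_2^2).$$

Since $\|d_\ell\|_\infty^2\ge\Delta_\ell/\mathcal S_\ell$, we have $\Delta_\ell h_\ell\le\mathcal S_\ell\lambda_\infty^2\wedge\lambda_2^2$, and hence $Kh_\ell\le C_0\gamma_\ell/\Delta_\ell$. Thus (2) implies

$$\min(\delta_{\ell-1},\delta_\ell)\ge9Kh_\ell\qquad(1\le\ell\le N). \tag{A.1}$$

Let $r_\ell$ be the distance from $\eta_\ell$ to the current set $B$, so that $r_0=r_{N+1}=0$. We will show that the procedure preserves the bounds

$$r_\ell\le Kh_\ell\qquad(1\le\ell\le N). \tag{A.2}$$

Write $I_\ell$ for the open interval $(\eta_{\ell-1},\eta_{\ell+1})$.

**Lemma 3.** *Suppose that $E$, (A.1) and (A.2) hold, and let $1\le\ell\le N$. A deletion outside $I_\ell$ leaves $r_\ell$ unchanged. After a deletion inside $I_\ell$, the new distance is at most*

$$\begin{cases}r_\ell+128h_\ell&\text{for a full deletion},\\ \max(3r_\ell,\ r_\ell+256h_\ell)&\text{for a half deletion}.\end{cases}$$

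**Proof.** Let $v$ be the deleted candidate and $(u,v,w)$ its insignificant window. The distance changes only if $v$ is the point of $B$ nearest to $\eta_\ell$, and then $v\in I_\ell$. By symmetry, assume $v=\eta_\ell-r_\ell$. Then $v^+\ge\eta_\ell+r_\ell$.

For a half deletion we may assume $v^+>\eta_\ell+3r_\ell$, since otherwise the new distance is at most $3r_\ell$. For either kind of deletion we then have $w\ge\eta_\ell+r_\ell$, so

$$\theta_\ell:=\frac{w-\eta_\ell}{w-v}\ge\frac12 .$$

By (A.1) and (A.2), each $r_j$ is at most one ninth of either gap adjacent to $\eta_j$. The points of $B$ nearest to $\eta_{\ell-1}$ and $\eta_{\ell+1}$ therefore lie on opposite sides of $v$, which gives

$$u\ge\eta_{\ell-1}-r_{\ell-1},\qquad w\le\eta_{\ell+1}+r_{\ell+1}.$$

So the window covers no change-points other than $\eta_{\ell-1},\eta_\ell,\eta_{\ell+1}$, and

$$\bar f_{(v,w]}-\bar f_{(u,v]}=\theta_{\ell-1}d_{\ell-1}+\theta_\ell d_\ell+\theta_{\ell+1}d_{\ell+1},$$

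where

$$\theta_{\ell-1}=\frac{(\eta_{\ell-1}-u)_+}{v-u},\qquad\theta_{\ell+1}=\frac{(w-\eta_{\ell+1})_+}{w-v}.$$

Terms with index $0$ or $N+1$ are absent.

The outer terms are small. For $j=\ell\pm1$ with $1\le j\le N$, we have $\theta_j\le r_j/|\eta_j-v|$. Applying (A.1) at both $j$ and $\ell$ gives

$$|\eta_j-v|\ge\tfrac89|\eta_j-\eta_\ell|\ge8K\sqrt{h_jh_\ell}.$$

Therefore

$$\theta_j\|d_j\|\le\frac{Kh_j\cdot h_j^{-1/2}}{8K\sqrt{h_jh_\ell}}=\frac{\|d_\ell\|}{8}.$$

The difference of averages thus has norm at least $(\frac12-\frac18-\frac18)\|d_\ell\|=\|d_\ell\|/4$. With $m=\min(v-u,w-v)$, fact (b) yields

$$4\ge\|C^f_{u,v,w}\|^2\ge\frac m2\cdot\frac1{16h_\ell},$$

so $m\le128h_\ell$. Hence $v$ has a neighbor in $B$ within $128h_\ell$ if the window is full, and within $256h_\ell$ if it is half. That neighbor survives the deletion. $\square$

### A.2 Proof of Theorem 1

We work on $E$.

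*Few deletions occur near a change-point.* By (a), thresholding discards every node that covers no change-point, because its descendants cover none either. Make these deletions first, and call the resulting set $B_0$. It contains every $\eta_\ell$, so all the distances $r_\ell$ are still zero.

The node of any point of $B_0\cap I_\ell$ covers some change-point, and hence covers one of $\eta_{\ell-1},\eta_\ell,\eta_{\ell+1}$. By Lemma 2, at most $3D$ further full deletions occur in $I_\ell$.

After Stage 1, each interval $[\eta_j,\eta_{j+1}]$ contains at most two points of $B$. Otherwise, by (a), the middle one of three consecutive points could be deleted. So at most four half deletions occur in $I_\ell$.

*The distances stay small.* Starting from $B_0$, apply Lemma 3 to each deletion in turn, for all $\ell$ simultaneously. Up to the end of Stage 1 it gives

$$r_\ell\le3D\cdot128h_\ell=384Dh_\ell.$$

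Each half deletion in $I_\ell$ at most triples this bound. Since $3^4\cdot384D\le K$, condition (A.2) holds after every deletion, which justifies the next use of the lemma. In particular, it holds at the end.

*The count is exact.* By (A.1) and (A.2), the points of the final set nearest to $\eta_1,\dots,\eta_N$ are distinct candidates in increasing order. Hence $\hat N\ge N$.

Conversely, every final half window is significant, so it covers a change-point by (a). The integers covered by the half window of $v$ lie strictly between $(v^-+v)/2$ and $(v+v^+)/2$, so no change-point is covered twice. Hence $\hat N\le N$.

It follows that $\hat N=N$ and $|\hat\eta_\ell-\eta_\ell|=r_\ell\le Kh_\ell\le C_0\gamma_\ell/\Delta_\ell$ for every $\ell$. Lemma 1 completes the proof. $\square$

### A.3 Proof of Proposition 2

Let $M=6D+5$ and $a=\log^2n$. Take the change-points to be $\{1,\dots,M\}\setminus\{4\}$. Only the first coordinate changes, by $a$ at time $1$ and by $2a$ at every other change-point. Then $\Delta_\ell\ge\log^4n$ and $\delta_\ell\ge1$, while $pnR_{p,n}=O(\log^3n)$. The assumptions of MWF therefore hold for large $n$. We work on $E$, with $n$ so large that $a/\sqrt2>2\lambda_\infty$ and at least one pre-merge pass is made.

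While $B$ contains all the change-points, a candidate's window covers no change-point other than the candidate itself. For either kind of window, $\|C^X\|_\infty$ is then

- at most $\lambda_\infty$ at a false candidate;
- within $\lambda_\infty$ of $a/\sqrt2$ at the candidate $1$;
- at least $\sqrt2a-\lambda_\infty$ at every other true candidate.

So no true change-point is ever deleted, and only false candidates rank below $1$ in the $L_\infty$ ordering.

**(i)** A point beyond $M$ survives thresholding only if its node covers $M$. At most $D+1$ false candidates therefore survive, and the $L_\infty$ rank of $1$ is at most $D+2$ throughout both stages.

The false candidate $4$ does survive thresholding. The first pre-merge pass forms $(2,4]$ and $(4,6]$, after which the leaves $(3,4]$ and $(4,5]$ never return to the current layer. Every new node has a child from the current layer, so $(3,5]$ is never a node. The node split at $4$ thus covers $3$ or $5$. It is an ancestor of a retained node, and so is retained.

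Let $T=\{6,8,\dots,M-1\}$, which has $3D$ elements. In both stages, each candidate $t\in\{1,4\}\cup T$ has window $(t-1,t,t+1)$ and squared $L_2$ statistic

$$Z_t=\tfrac12\|X_{t+1}-X_t\|_2^2.$$

Unconditionally, these variables are independent and noncentral $\chi^2_p$, with noncentrality at most $2a^2=o(\sqrt p)$. The central limit theorem gives $\mathbb P(Z_t<p)\to1/2$, uniformly in $t$. So, with probability tending to $1/4$, the event $E$ holds, $Z_1<p<Z_4$, and $Z_t<p$ for at least $D+2$ elements of $T$.

On this event the $L_2$ rank of $4$ exceeds both $D+2$ and the $L_2$ rank of $1$. The combined rank of $4$ therefore always exceeds that of $1$. Early stopping deletes only candidates of lowest combined rank, so $4$ is never deleted and $\hat N>N$.

**(ii)** The fitted partition refines the true one, so $g-f$ consists of the averages of the noise over the fitted segments. By Jensen's inequality,

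$$\sum_{t=1}^n\|g_t-f_t\|_2^2\ge\sum_{\ell=0}^N\delta_\ell\,\|\bar\varepsilon_{(\eta_\ell,\eta_{\ell+1}]}\|_2^2 .$$

The right-hand side is $\chi^2_{p(N+1)}$, and exceeds $pN/2$ with probability tending to one. $\square$

## Appendix B Extension to other noise distributions

The distribution of the noise enters the proof of Theorem 1 only through Lemma 1. For any noise and any positive thresholds, $E$ and (A.1) imply

$$\hat N=N,\qquad\Delta_\ell|\hat\eta_\ell-\eta_\ell|\le K\big(\mathcal S_\ell\lambda_\infty^2\wedge\lambda_2^2\big)\quad(1\le\ell\le N).$$

For example, suppose that $\|\sum_{t=u+1}^w\varepsilon_t\|_\infty\le\tau\sqrt{w-u}$ for all $u<w$. Then

$$\|C^\varepsilon_{u,v,w}\|_\infty\le\tau\,\frac{\sqrt{w-v}+\sqrt{v-u}}{\sqrt{w-u}}\le\sqrt2\,\tau,$$

so $E$ holds whenever $\lambda_\infty\ge\sqrt2\,\tau$ and $\lambda_2\ge\sqrt{2p}\,\tau$. With $\tau$ of order $\log^2n$, this is the event on which MWF treat dependent, non-Gaussian noise in their Appendix B, and our argument applies on it unchanged.
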